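\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\Id}{\mathcal I}
\newcommand{\proj}{\mathcal P}
\newcommand{\refl}{\mathcal R}
\newcommand{\xC}{\xi_{\rm C}}
\newcommand{\xs}{\xi_{\rm st}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Optimal Rate of Reflection--Averaging Methods\\ for Two Subspaces with Known Angle Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a two-subspace feasibility problem can be solved by reflections and convex combinations alone. The subspaces are complementary, have equal but arbitrary dimension, and have principal angles in a known interval $[\phi_F,\phi_p]$. The class of methods contains the generalized composed alternating relaxed projection algorithm (gCARPA) of Li, Wei and Zhang, with any fixed, time-varying or adaptive choice of admissible parameters. Put $\sigma=\phi_p+\phi_F$ and $\delta=\phi_p-\phi_F>0$. For $\sigma\ge\pi/2$, the optimal worst-case rate per pair of projections is the classical Chebyshev rate. For $\sigma<\pi/2$, we prove that it is the strictly slower rate $\bigl(\tan\frac{\pi\delta}{4\sigma}\bigr)^{2\sigma/\pi}$. In the latter regime, periodic gCARPA schedules come arbitrarily close to the optimum when $\pi/\sigma$ is an integer, and otherwise lose at most a factor $1+2\sigma/\pi$ in asymptotic iteration count. Fixed parameters, and the convergent parameter sequences of the existing non-stationary scheme, cannot beat the still slower rate $\tan(\pi/4-\phi_F)$.
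\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be closed convex subsets of a real Hilbert space with a common point. The two-set feasibility problem is to
\begin{equation}\label{eq:problem}
\text{find}\quad x\in X\cap Y .
\end{equation}
Many solvers for \eqref{eq:problem} are assembled from the two reflections by composition and convex combination. Examples are the method of alternating projections (MAP), the Douglas--Rachford method (DR), and the composed alternating relaxed projection algorithm (CARPA) of Shen and Liang \cite{SL}. This construction makes each step nonexpansive for every pair of convex sets, and the usual convergence proofs rest on that property.

Parameters are usually tuned on two subspaces. Let $\phi_F$ be their Friedrichs angle and $\phi_p$ their largest principal angle. MAP has rate $\cos^2\phi_F$ and DR has rate $\cos\phi_F$; see \cite{BBNPW}. By relaxing both projections, F\"alt and Giselsson \cite{FG} obtained $(1-\sin\phi_F)/(1+\sin\phi_F)$. They also found parameters with rate $\tan(\pi/4-\phi_F)$ when $\phi_p$ is small enough. Using both angles, Peng and Yin \cite{PY} reached
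\begin{equation}\label{eq:cheb}
\xC:=\frac{\sin\phi_p-\sin\phi_F}{\sin\phi_p+\sin\phi_F}.
\end{equation}
This is the Chebyshev rate, which is optimal for polynomial methods \cite{Nem}. Recent work treats polynomial acceleration of MAP \cite{ZC}, sharp rates for circumcentered reflections \cite{Bello}, and lower bounds for unrestricted projection queries \cite{Exch}.

\subsection{Motivation and contribution}

Li, Wei and Zhang \cite{LWZ} enlarged CARPA to a four-parameter family of averaged operators, called gCARPA. For complementary subspaces of equal dimension, they gave a minimax recipe for one parameter in terms of $\phi_F$ and $\phi_p$. They also introduced a non-stationary scheme, ns-gCARPA, whose parameters vary but converge. We ask how much can be gained by tuning all the parameters and letting them vary freely.

The rate \eqref{eq:cheb} does not settle the question. When $\phi_F+\phi_p<\pi/2$, the method that attains it steps beyond a reflection, so it leaves the averaged family. Put $\sigma=\phi_p+\phi_F$ and $\delta=\phi_p-\phi_F$, and define
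\begin{equation}\label{eq:rates}
\xi^\star:=\begin{cases}\xC,&\sigma\ge\pi/2,\\[1mm]
\Bigl(\tan\dfrac{\pi\delta}{4\sigma}\Bigr)^{2\sigma/\pi},&\sigma<\pi/2,\end{cases}
\qquad
\xs:=\begin{cases}\xC,&\sigma\ge\pi/2,\\[1mm]
\tan\Bigl(\dfrac\pi4-\phi_F\Bigr),&\sigma<\pi/2.\end{cases}
\end{equation}
For $\sigma<\pi/2$ we have $\xC<\xi^\star<\xs$. Our results concern the worst case over complementary subspaces of equal, arbitrary dimension whose principal angles lie in $[\phi_F,\phi_p]$, where $0<\phi_F<\phi_p$.

\begin{itemize}
\item The optimal rate of methods built from reflections and convex combinations is exactly $\xi^\star$ (Theorems \ref{th:lower}--\ref{th:average}). For each number of iterations, one explicit instance gives the lower bound against all such methods, including those that know the instance.
\item Periodic gCARPA schedules approach $\xi^\star$ when $\sigma\ge\pi/2$ or $\pi/\sigma$ is an integer. In the remaining cases they reach $(\xi^\star)^{1/(1+2\sigma/\pi)}$ (Theorem \ref{th:schedule}).
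\item The infimum of the rates of stationary gCARPA is $\xs$, and ns-gCARPA cannot improve on it (Theorem \ref{th:stationary}).
\item If the outer parameter $\mu\in(0,2)$ and the ratio $\phi_p/\phi_F$ are fixed, the optimal rate of gCARPA schedules is $(\xi^\star)^{\mu/2+o(1)}$ as the angles tend to zero (Theorem \ref{th:mu}).
\end{itemize}
The case $\sigma\ge\pi/2$ follows from \cite{PY} and the classical Chebyshev argument, and is included for completeness. The contribution is the case $\sigma<\pi/2$.

The lower bound comes from an extremal problem for cosine polynomials with nonnegative coefficients. Its closest antecedent known to us is Obrechkoff's bound on the zeros that a polynomial with nonnegative coefficients can have in a sector; see \cite{EF}. Our certificate is modeled on the one-sided interpolation of Beurling and Selberg \cite{Vaaler}. The extremal function is a dilation of Dolph's polynomial \cite{Dolph}. To realize it, we multiply angles by repeated reflections, as in Grover's algorithm \cite{Grover}, and use the cyclic Chebyshev parameters of Golub and Varga \cite{GV}. For noninteger $\pi/\sigma$, we use a theorem of Bergweiler and Eremenko \cite{BE} and a gluing idea from \cite{EF}.

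\subsection{Paper organization}

Section \ref{sec:bg} defines the classes of problems and methods and states the results that we quote. Section \ref{sec:main} contains the lower bounds and the matching constructions. Section \ref{sec:num} evaluates the rates on examples, and Section \ref{sec:end} concludes.

\section{Mathematical background}\label{sec:bg}

Fix $0<\phi_F<\phi_p\le\pi/2$ and write $E=[\phi_F,\phi_p]$, $t_F=\sin^2\phi_F$ and $t_p=\sin^2\phi_p$. With $\sigma$ and $\delta$ as above, set
\begin{equation}\label{eq:const}
m:=\frac\pi\sigma,\qquad \tau:=\tan\frac{\pi\delta}{4\sigma}\in(0,1),\qquad
\kappa:=\cos(m\phi_F)=\frac{2\tau}{1+\tau^2}.
\end{equation}
Thus $\xi^\star=\tau^{2/m}$ for $m\ge2$. The map $\phi\mapsto m\phi$ sends $E$ onto
\[
[m\phi_F,\pi-m\phi_F]=\{\psi\in[0,\pi]:|\cos\psi|\le\kappa\}.
\]
We write $\rho(\cdot)$ for the spectral radius and $T_n$ for the Chebyshev polynomial of the first kind, so that $T_n(1/\kappa)=(\tau^n+\tau^{-n})/2$.

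\paragraph{Operators.}
For $C\in\{X,Y\}$, let $\proj_C$ be the projection and $\refl_C=2\proj_C-\Id$ the reflection. For $r\in[-1,1]$, put
\begin{equation}\label{eq:S}
\mathcal S_C^r:=\proj_C+r(\proj_C-\Id)=\tfrac{1-r}2\,\Id+\tfrac{1+r}2\,\refl_C .
\end{equation}

\begin{definition}[Reflection--averaging method]\label{def:RA}
A \emph{reflection--averaging method} keeps a list of points, which initially contains only $z^0$. In one call it chooses $C\in\{X,Y\}$ and a point $v$ in the convex hull of the list, and appends $\refl_Cv$. After $2N$ calls it returns a point $z^N$ in the convex hull of the list. All choices may depend on $X$, $Y$, $z^0$ and $N$.
\end{definition}

The definition allows unlimited memory, anchoring, weighted averages and restarts. It excludes extrapolation beyond a reflection, as used in momentum methods and conjugate gradients.

\paragraph{Angles between subspaces.}
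Let $\mathcal C$ be the class of all pairs of $p$-dimensional subspaces of $\mathbb R^{2p}$, $p\ge1$, whose principal angles lie in $E$. This is the symmetric regime of \cite[Theorem 3.3]{LWZ}. For such a pair, $X\cap Y=\{0\}$, and the space is an orthogonal sum of $p$ planes, one for each principal angle $\phi$. In suitable orthonormal coordinates on that plane, $X$ is spanned by $(1,0)$ and $Y$ by $(\cos\phi,\sin\phi)$; see \cite{BBNPW}. We use the matrices
\[
Q_\phi=\begin{bmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{bmatrix},\qquad
D(r)=\begin{bmatrix}1&0\\0&r\end{bmatrix}.
\]

\begin{definition}[Worst-case rate]
The worst-case error of a method is
\[
e_N:=\sup\{\|z^N\|:(X,Y)\in\mathcal C,\ \|z^0\|=1\},
\]
and its \emph{rate} is $\limsup_{N\to\infty}e_N^{1/N}$.
\end{definition}

\paragraph{Polynomials and subharmonic functions.}
The following material is needed only for Theorems \ref{th:average} and \ref{th:stationary}(ii). The Green function of a real interval $[a,b]$ is
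\[
G_{[a,b]}(w)=\operatorname{arcosh}\frac{|w-a|+|w-b|}{b-a}.
\]
It is continuous and subharmonic on $\mathbb C$ and vanishes on $[a,b]$. Bernstein's lemma \cite{Ransford} states that a polynomial $f$ of degree at most $N$ satisfies $|f(w)|\le e^{NG_{[a,b]}(w)}\max_{[a,b]}|f|$.

\begin{fact}[{\cite[Theorem 4.1.9]{Hor}}]\label{fact:H}
Let $v_j$ be subharmonic functions on a connected open set, locally uniformly bounded above. Unless $v_j\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. If $v_j$ converges in distributions to a subharmonic function $v$, then it converges in $L^1_{\rm loc}$, $\limsup_jv_j=v$ almost everywhere, and $\limsup_j\sup_Kv_j\le\sup_Kv$ for every compact $K$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{BE}}]\label{fact:BE}
For a probability measure $\nu$ on $\mathbb C$, put
\[
U_\nu(\zeta)=\int\log\frac{|\zeta-\zeta'|}{\max\{1,|\zeta'|\}}\,d\nu(\zeta').
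\]
Suppose that $\nu$ is invariant under complex conjugation and that $U_\nu(\zeta)\le U_\nu(|\zeta|)$ for all $\zeta$. Then $\nu$ is a weak limit of normalized zero-counting measures of polynomials with positive coefficients.
\end{fact}

\section{Optimal rates for gCARPA and its relatives}\label{sec:main}

We first place gCARPA in the class of Definition \ref{def:RA}. We then prove the lower bound and its sharpness, and finally examine restricted choices of the parameters.

\subsection{The algorithm and operator viewpoint}

The gCARPA operator of \cite{LWZ} is
\[
\mathcal F=(1-\mu)\Id+\mu\Bigl[\tfrac{1-\gamma}2\bigl(\Id+\mathcal S_Y^{2\eta-1}\mathcal S_X^{2\theta-1}\bigr)+\gamma\,\proj_Y\mathcal S_X^{2\theta-1}\Bigr].
\]
Its parameters are \emph{admissible} if $\gamma\in[0,1)$, $0<\mu<2/(1+\gamma)$ and $\theta,\eta\in(0,1]$. The next lemma identifies $\mathcal F$ with the operator studied in \cite{FG}. For $\theta=\eta=1$, this rearrangement appears in \cite{SL}.

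\begin{lemma}[Normal form]\label{lem:normal}
We have $\mathcal F=(1-\alpha)\Id+\alpha\,\mathcal S_Y^s\mathcal S_X^r$, where
\[
\alpha=\frac{\mu(1+\gamma)}2,\qquad r=2\theta-1,\qquad s=\frac{(1-\gamma)(2\eta-1)}{1+\gamma}.
\]
On a plane with principal angle $\phi$, it acts as
\begin{equation}\label{eq:M}
M(\phi)=(1-\alpha)I+\alpha K,\qquad K=Q_\phi D(s)\,Q_\phi D(r),
\end{equation}
and
\begin{equation}\label{eq:trace}
\det K=rs,\qquad \tr K=1+rs-(1+r)(1+s)\sin^2\phi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:S}, $\frac{1-\gamma}2\mathcal S_Y^{2\eta-1}+\gamma\proj_Y=\frac{1+\gamma}2\mathcal S_Y^s$, which gives the first claim. On the plane, put $Z=D(-1)$. The symmetric orthogonal matrix $J=Q_\phi Z$ exchanges the two lines. Hence $\mathcal S_X^r=ZD(r)$ and $\mathcal S_Y^s=JZD(s)J$. Since $JZ=Q_\phi$, we obtain \eqref{eq:M}. Multiplying out gives \eqref{eq:trace}.
\end{proof}

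A \emph{schedule} is a sequence of triples $(\alpha_k,r_k,s_k)\in[0,1]\times[-1,1]^2$, used in the iteration $z^{k+1}=\mathcal F_kz^k$. It is \emph{admissible} if every triple comes from admissible parameters. By \eqref{eq:S}, every schedule, and every adaptive rule for choosing one, is a reflection--averaging method.

For a schedule, $e_N=\max_{\phi\in E}\|M_{N-1}(\phi)\cdots M_0(\phi)\|$. If the schedule has period $L$ and $\Pi(\phi)$ is the product over one period, its rate is
\begin{equation}\label{eq:periodic}
\max_{\phi\in E}\rho(\Pi(\phi))^{1/L}.
\end{equation}
Indeed, all factors have norm at most one, and Schur triangularization of a $2\times2$ matrix gives $\rho(\Pi)^j\le\|\Pi^j\|\le\rho(\Pi)^j+j\rho(\Pi)^{j-1}$.

\begin{remark}[Boundary parameters]\label{rem:boundary}
The quantity \eqref{eq:periodic} is continuous in the parameters. Moreover, letting $\gamma\downarrow0$ shows that every triple in $[0,1]\times[-1,1]^2$ is a limit of admissible triples with $\gamma>0$. So the rate of any periodic schedule can be approximated arbitrarily well by admissible schedules with the same period and $\gamma_k>0$.
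\end{remark}

\begin{lemma}[Nonnegative cosine coefficients]\label{lem:cos}
Let $(X,Y)\in\mathcal C$ and $z^0\in X$, and let $z^N$ be produced by a reflection--averaging method. Then there is a function
\begin{equation}\label{eq:f}
f_N(\phi)=\sum_{k=0}^Nw_k\cos(2k\phi),\qquad w_k\ge0,\quad\sum_kw_k=1,
\end{equation}
such that, in every principal plane, the component of $\proj_Xz^N$ is $f_N(\phi)$ times that of $z^0$, where $\phi$ is the angle of the plane.
\end{lemma}

\begin{proof}
Let $\mathcal G=\refl_Y\refl_X$. Since $\refl_Xz^0=z^0$,
\begin{equation}\label{eq:walk}
\refl_X\mathcal G^kz^0=\mathcal G^{-k}z^0,\qquad \refl_Y\mathcal G^kz^0=\mathcal G^{1-k}z^0\qquad(k\in\mathbb Z).
\end{equation}
By induction and linearity, after $j$ calls the list lies in the convex hull of the points $\mathcal G^kz^0$ with $-\lfloor j/2\rfloor\le k\le\lceil j/2\rceil$. On each plane $\mathcal G^k=Q_{2k\phi}$, whose upper left entry is $\cos(2k\phi)$.
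\end{proof}

In particular, $f_N$ is a polynomial of degree at most $N$ in $t=\sin^2\phi$, with value $1$ at $t=0$. The Chebyshev bound uses only this fact. We will also use the signs of the $w_k$.

\subsection{A lower bound for all reflection--averaging methods}

The key step is the following inequality. It holds for all real frequencies $\omega\in[-n,n]$, which will allow us to rescale the angles by $m$.

\begin{lemma}[Certificate]\label{lem:cert}
Let $n\ge1$. For $j=0,\dots,n$, put $x_j=\kappa\cos(j\pi/n)$ and $\psi_j=\arccos x_j$. Define
\[
\Omega(x)=\prod_{j=0}^n(x-x_j),\qquad W(\psi)=\frac{2\pi-2\psi+\sin2\psi}{\pi},\qquad
c_j=\frac{\Omega(1)\,W(\psi_j)}{\Omega'(x_j)\sin^2\psi_j}.
\]
Then
\[
F(\omega):=\sum_{j=0}^nc_j\cos(\omega\psi_j)\ge1\quad\text{for all real }|\omega|\le n,
\qquad\text{and}\qquad\sum_{j=0}^n|c_j|=T_n(1/\kappa).
\]
\end{lemma}

\begin{proof}
Fix $|\omega|<n$ and consider
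\[
H(\psi)=\frac{\Omega(1)\,W(\psi)\cos(\omega\psi)}{\Omega(\cos\psi)\sin\psi}
\qquad\text{on the strip }0\le\operatorname{Re}\psi\le\pi .
\]
At $\psi_j$ it has residue $-c_j\cos(\omega\psi_j)$. At the boundary point $0$ it has a simple pole with residue $W(0)=2$. The singularity at $\pi$ is removable because $W(\pi)=0$, and there are no other singularities. Also, $H(\psi)=O(e^{-(n-|\omega|)|\operatorname{Im}\psi|})$ as $|\operatorname{Im}\psi|\to\infty$. We integrate around the strip, taking a principal value at $0$, so that this pole contributes half its residue. This gives
\begin{equation}\label{eq:residue}
F(\omega)-1=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\infty}^\infty\bigl[H(iy)-H(\pi+iy)\bigr]\,dy .
\end{equation}

Put
\[
A(y)=\frac{\sinh2y-2y}\pi,\qquad B(y)=\frac{A(y)}{\sinh y}\cdot\frac{\Omega(1)}{\Omega(\cosh y)} .
\]
The function $B$ is even. It is nonnegative because all zeros of $\Omega$ lie in $(-1,1)$. We have $W(iy)=2+iA(y)$ and $W(\pi+iy)=iA(y)$. The nodes are symmetric, so $\Omega(-x)=(-1)^{n+1}\Omega(x)$. Therefore
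\begin{align*}
H(iy)&=B(y)\cosh\omega y-\frac{2i\,\Omega(1)\cosh\omega y}{\Omega(\cosh y)\sinh y},\\
H(\pi+iy)&=(-1)^nB(y)\bigl(\cos\pi\omega\,\cosh\omega y-i\sin\pi\omega\,\sinh\omega y\bigr).
\end{align*}
The imaginary parts are odd in $y$ and drop out of \eqref{eq:residue}. We are left with
\begin{equation}\label{eq:identity}
F(\omega)-1=\frac{1-(-1)^n\cos\pi\omega}{\pi}\int_0^\infty B(y)\cosh(\omega y)\,dy\ \ge\ 0 .
\end{equation}
As $\omega\uparrow n$, the factor before the integral is $O((n-\omega)^2)$. The integral is $O((n-\omega)^{-1})$, since $B(y)=O(e^{-ny})$. Hence $F(\pm n)=1$, and the first claim follows.

We have also shown that $F(\omega)=1$ for $\omega=n,n-2,\dots,-n$. Consequently $\sum_jc_jP(x_j)=P(1)$ for every polynomial $P$ of degree at most $n$ with the parity of $n$. Taking $P(x)=T_n(x/\kappa)$ gives $\sum_j(-1)^jc_j=T_n(1/\kappa)$. Finally, $W(\psi)=\frac4\pi\int_\psi^\pi\sin^2x\,dx>0$ on $(0,\pi)$, and $\Omega'(x_j)$ has sign $(-1)^j$. So $(-1)^jc_j=|c_j|$.
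\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
Let $N\ge1$ and $n=\lceil2N/m\rceil$.
\begin{itemize}
\item[(i)] There are a pair $(X,Y)\in\mathcal C$ in $\mathbb R^{2n+2}$ and a unit vector $z^0\in X$ for which every reflection--averaging method satisfies
\begin{equation}\label{eq:lower}
\|z^N\|\ge\|\proj_Xz^N\|\ge\frac{2\tau^n}{1+\tau^{2n}} .
\end{equation}
\item[(ii)] Every reflection--averaging method has $\liminf_Ne_N^{1/N}\ge\xi^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\psi_j$ and $c_j$ from Lemma \ref{lem:cert}, and put $\vartheta_j=\psi_j/m\in E$ and $\Lambda=\sum_j|c_j|$. Let $(X,Y)$ be the orthogonal sum of $n+1$ planar pairs with angles $\vartheta_j$. Give $z^0$ the component $(\sqrt{|c_j|/\Lambda},0)$ in the $j$th plane. Let $f_N$ be as in Lemma \ref{lem:cos}. Since $2k/m\le n$ for $k\le N$,
\begin{equation}\label{eq:pair}
\sum_jc_jf_N(\vartheta_j)=\sum_kw_kF(2k/m)\ge1 .
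\end{equation}
By the Cauchy--Schwarz inequality,
\[
\|\proj_Xz^N\|^2=\frac1\Lambda\sum_j|c_j|f_N(\vartheta_j)^2\ge\frac1{\Lambda^2}\Bigl(\sum_jc_jf_N(\vartheta_j)\Bigr)^2\ge\frac1{\Lambda^2}.
\]
As $\Lambda=(\tau^n+\tau^{-n})/2$, this is \eqref{eq:lower}.

(ii) For $\sigma<\pi/2$, use (i). For $\sigma\ge\pi/2$, repeat the argument with the classical certificate. Choose the angles so that
\[
\sin^2\vartheta_j=\frac{t_p+t_F}2-\frac{t_p-t_F}2\cos\frac{j\pi}N\qquad(0\le j\le N),
\]
and let $c_j$ be the Lagrange weights that evaluate a polynomial in $t$ at $t=0$ from these nodes. Then $\sum_jc_jf_N(\vartheta_j)=1$. The sign of $c_j$ is $(-1)^j$, so $\sum_j|c_j|=T_N\bigl(\frac{t_p+t_F}{t_p-t_F}\bigr)=(\xC^N+\xC^{-N})/2$.
\end{proof}

\begin{proposition}\label{prop:order}
If $\sigma<\pi/2$, then $\xC<\xi^\star<\xs$.
\end{proposition}

\begin{proof}
We have $\xC=\tan(\delta/2)/\tan(\sigma/2)$ and $2\phi_F=\sigma-\delta$. The derivative of $\log\tan(x/2)$ is $1/\sin x$. Hence $-\log\xC$, $-\log\xi^\star$ and $-\log\xs$ all have the form
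\[
\int_{\delta/\sigma}^1\frac{\sigma\,dw}{\sin g(w)},
\]
with $g(w)$ equal to $\sigma w$, $\pi w/2$ and $\pi/2-\sigma(1-w)$, respectively. For $0<w<1$, these three numbers lie in $(0,\pi/2)$ and are in strictly increasing order.
\end{proof}

\subsection{Optimal non-stationary schedules}

Each iteration in \eqref{eq:M} consists of two half-steps of the form $Q_\phi D(d)$. We index them by writing $r_k=d_{2k}$ and $s_k=d_{2k+1}$. A half-step with $d_i=1$ is a full reflection, and we call it undamped. For integer $m$, the optimal schedule damps only one half-step in $m$.

\begin{theorem}[Rates of gCARPA schedules]\label{th:schedule}\leavevmode
\begin{itemize}
\item[(i)] If $\sigma\ge\pi/2$, the constant schedule $\alpha=1$, $r=\cot^2(\sigma/2)$, $s=\tan^2(\delta/2)$ has rate $\xi^\star$ (see \cite{PY}).
\item[(ii)] Let $m\ge2$ be an integer. Take $\alpha_k=1$, and take $d_i=1$ whenever $m\nmid i$. If $d_{lm}=\tau^2$ for all $l\ge0$, the rate is $\xi^\star$. If instead
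\[
d_0=0,\qquad d_{lm}=\frac{T_{l-1}(1/\kappa)}{T_{l+1}(1/\kappa)}\quad(l\ge1),
\]
then, whenever $2N=nm$ with $n$ an integer, every pair in $\mathcal C$ and every $z^0$ satisfy
\[
\|\proj_Xz^N\|\le\frac{2\tau^n}{1+\tau^{2n}}\,\|z^0\| .
\]
Thus the second inequality in \eqref{eq:lower} is sharp for these $N$.
\item[(iii)] If $m>2$ is not an integer, some periodic schedule has rate at most $\tau^{2/(\lceil m\rceil+1)}$, which is less than $(\xi^\star)^{m/(m+2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the fact that a real $2\times2$ matrix with determinant $\lambda^2>0$ and trace in $[-2\lambda,2\lambda]$ has spectral radius $\lambda$. In particular, by \eqref{eq:const},
\begin{equation}\label{eq:block}
\rho\bigl(Q_\psi D(\tau^2)\bigr)=\tau\qquad\text{whenever }|\cos\psi|\le\kappa,
\end{equation}
because this matrix has determinant $\tau^2$ and trace $(1+\tau^2)\cos\psi$.

(i) The assumption gives $r\le1$. We have $rs=\xC^2$ and $(1+r)(1+s)=4/(\sin\phi_F+\sin\phi_p)^2$. By \eqref{eq:trace}, $\tr K$ decreases from $2\xC$ to $-2\xC$ on $E$.

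(ii) The $l$th block of $m$ half-steps has matrix $Q_\psi D(d_{lm})$, where $\psi=m\phi$ and $|\cos\psi|\le\kappa$. Two blocks make up $m$ iterations, so the first claim follows from \eqref{eq:periodic} and \eqref{eq:block}.

For the second claim, let $(g_l,h_l)$ be the image of the initial vector under the first $l$ block matrices. Then $g_1=g_0\cos\psi$, and for $l\ge1$,
\[
g_{l+1}=g_l\cos\psi-d_{lm}h_l\sin\psi,\qquad g_{l-1}=g_l\cos\psi+h_l\sin\psi .
\]
Eliminating $h_l$ gives $g_{l+1}=(1+d_{lm})g_l\cos\psi-d_{lm}g_{l-1}$. With the stated parameters, $T_l(1/\kappa)g_l$ therefore obeys the Chebyshev recurrence at the point $\cos\psi/\kappa$. So $g_n=g_0\,T_n(\cos\psi/\kappa)/T_n(1/\kappa)$, and $|g_n|\le|g_0|/T_n(1/\kappa)$ in every plane.

(iii) Put $L=\lceil m\rceil+1\ge4$. Take $d_i=\tau^2$ if $L\mid i$, and $d_i=1$ otherwise. Each block of $L$ half-steps contains three consecutive undamped half-steps, and hence a whole undamped iteration. In one such iteration per block, take $\alpha=(1-a)/2$, with $a\in(0,1)$ to be chosen. In all other iterations, take $\alpha=1$.

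Identifying the plane with $\mathbb C$, the special iteration multiplies by $e^{i\phi}(\cos\phi-ia\sin\phi)$. So every block has the same matrix, namely $Q_{\Theta(\phi)}D(\tau^2)$ times a scalar in $(0,1]$, where
\[
\Theta(\phi)=\lceil m\rceil\phi-\arctan(a\tan\phi).
\]
By continuity we can choose $a$ so that $\Theta(\phi_F)=m\phi_F$. The derivative of the arctangent term is $a/(\cos^2\phi+a^2\sin^2\phi)$, which is increasing. Thus $\Theta$ is concave on $[0,\pi/2]$. Since $\Theta(0)=0$, we get $\Theta(\phi)\le m\phi\le\pi-m\phi_F$ on $E$. Since $\Theta(\pi/2)=(\lceil m\rceil-1)\pi/2>m\phi_F$, we also get $\Theta(\phi)\ge m\phi_F$ on $E$. Now \eqref{eq:block} bounds the rate by $\tau^{2/L}$, and $L<m+2$.
\end{proof}

\begin{remark}[Admissible versions]
These schedules use $\alpha=1$, which lies on the boundary of the admissible range. By Remark \ref{rem:boundary}, admissible periodic schedules approach the stated rates. In (ii), one can keep $\gamma>0$ small and $\mu$ just below $2/(1+\gamma)$, and vary only $\theta_k$ and $\eta_k$. In (iii), $\mu$ varies as well.
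\end{remark}

\subsection{Sharpness for every angle interval}

The gap in Theorem \ref{th:schedule}(iii) closes if the method may keep a running weighted sum.

\begin{theorem}[Optimal averaging]\label{th:average}
Let $\sigma<\pi/2$. For each $N$, choose weights $w_0,\dots,w_{N-1}\ge0$ with sum one that minimize $\max_{\phi\in E}|\sum_kw_k\cos(2k\phi)|$. Then
\[
z^N=\proj_X\sum_{k=0}^{N-1}w_k(\refl_Y\refl_X)^k\,\proj_Xz^0
\]
defines a reflection--averaging method with rate $\xi^\star$.
\end{theorem}

\begin{proof}
The method uses $2N$ calls, and $e_N$ is the minimum in the statement. Let $\Gamma=\{e^{2i\phi}:\phi\in E\}$. Suppose that $P$ is a polynomial of degree $d\ge1$ with positive coefficients and $P(1)=1$. For $l=\lfloor(N-1)/d\rfloor$, the function $|P(e^{2i\phi})|^{2l}$ is a competitor in the minimization. So the rate is at most $\max_\Gamma|P|^{2/d}$. By Theorem \ref{th:lower}, it suffices to find such polynomials $P_j$ with
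\begin{equation}\label{eq:goal}
\limsup_j\frac{\log\max_\Gamma|P_j|}{\deg P_j}\le\frac{\log\tau}m .
\end{equation}

\emph{Step 1: an extremal potential.}
Let $G=G_{[-\kappa,\kappa]}$. For $\phi=x+iy$, put
\[
v_1(\phi)=\frac{G(\cos m\phi)}m,\qquad v_2(\phi)=\frac{G(\cosh my)}m .
\]
The point $\cos m\phi$ lies on the ellipse with foci $\pm1$ and major semiaxis $\cosh my$. This ellipse lies within the one with foci $\pm\kappa$ and the same major semiaxis, which is a level curve of $G$. Hence $v_1\le v_2$, with equality when $x\in(\pi/m)\mathbb Z$. The function $v_1$ is subharmonic. So is $v_2$, since it is continuous and is the supremum of the real translates of $v_1$.

Recall that $m>2$. Define $v=v_1$ for $|x|\le\pi/m$ and $v=v_2$ for $\pi/m\le|x|\le\pi/2$, and extend $v$ with period $\pi$. Then $v$ is continuous. Near the lines $x=\pm\pi/m$ we have $v\ge v_1$, with equality on the lines. So the sub-mean-value inequality holds there too, and $v$ is subharmonic.

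Now put $u(\zeta)=v(\phi)-y$ for $\zeta=e^{2i\phi}$. As $|y|\to\infty$, we have $v=|y|-m^{-1}\log\kappa+o(1)$ uniformly in $x$. Thus $u$ extends to a continuous subharmonic function on $\mathbb C$, with $u(\zeta)=\log|\zeta|+O(1)$ at infinity. It satisfies
\[
u(\bar\zeta)=u(\zeta)\le u(|\zeta|),\qquad u=0\ \text{on }\Gamma,\qquad u(1)=\frac{G(1)}m=-\frac{\log\tau}m .
\]

\emph{Step 2: approximation.}
By the growth of $u$, its Riesz measure $\nu$ is a probability measure and $u-U_\nu$ is constant. Fact \ref{fact:BE} gives polynomials $P_j$ with positive coefficients whose normalized zero-counting measures $\nu_j$ tend to $\nu$. Normalize them by $P_j(1)=1$, so that
\[
\frac{\log|P_j(\zeta)|}{\deg P_j}=U_{\nu_j}(\zeta)-U_{\nu_j}(1).
\]
The functions $U_{\nu_j}$ are bounded above by $\log(1+|\zeta|)$. They tend to $U_\nu$ in distributions, because the kernel integrated against a test function is bounded and continuous in $\zeta'$. Fact \ref{fact:H} gives $\limsup_j\max_\Gamma U_{\nu_j}\le\max_\Gamma U_\nu$. Positivity of the coefficients gives $U_{\nu_j}(1)=\max_{|\zeta|\le1}U_{\nu_j}(\zeta)$. Convergence in $L^1_{\rm loc}$ and continuity of $U_\nu$ then imply $\liminf_jU_{\nu_j}(1)\ge U_\nu(1)$. So the left side of \eqref{eq:goal} is at most $\max_\Gamma u-u(1)=m^{-1}\log\tau$.
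\end{proof}

\subsection{Stationary and convergent parameters}

In ns-gCARPA \cite[Algorithm 2]{LWZ}, the increments of the parameters are summable, and the parameters converge to an admissible limit with $\gamma>0$. We show that this rules out any worst-case asymptotic gain over the best constant parameters.

\begin{theorem}[Stationary barrier]\label{th:stationary}\leavevmode
\begin{itemize}
\item[(i)] The infimum of the rates of admissible constant schedules is $\xs$.
\item[(ii)] If the parameters of a schedule converge to an admissible limit with $\gamma>0$, then $\liminf_Ne_N^{1/N}\ge\xs$.
\end{itemize}
\end{theorem}

\begin{proof}
For $\sigma\ge\pi/2$, both claims follow from Theorems \ref{th:lower} and \ref{th:schedule}(i) and Remark \ref{rem:boundary}. Assume $\sigma<\pi/2$, so that $t_F<1/2$.

(i) Apply Theorem \ref{th:schedule}(i) to the larger interval $[\phi_F,\pi/2-\phi_F]$. This gives the rate $\xs$, with parameters that appear in \cite{FG}.

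For the lower bound, consider \eqref{eq:M} at $\phi=\phi_F$. Since $(1-r)(1-s)\ge0$, we have $(1+r)(1+s)\le2(1+rs)$. Then \eqref{eq:trace} gives $\tr K\ge0$ and
\[
0\le\det(I-K)\le2t_F(1+rs),\qquad\det(I+K)\ge2(1-t_F)(1+rs).
\]
Moreover, $\det(I-M)=\alpha^2\det(I-K)$, and since $\alpha\le1$,
\[
\det(I+M)=(2-\alpha)^2+\alpha(2-\alpha)\tr K+\alpha^2\det K\ge\alpha^2\det(I+K).
\]
Writing $\varrho=\rho(M)\le1$, we conclude that
\[
(1-\varrho)^2\le\det(I-M)\le\tan^2\!\phi_F\,\det(I+M)\le\tan^2\!\phi_F\,(1+\varrho)^2 .
\]
Hence
\begin{equation}\label{eq:single}
\rho(M(\phi_F))\ge\frac{1-\tan\phi_F}{1+\tan\phi_F}=\xs .
\end{equation}

(ii) Let $(\alpha,r,s)$ be the limit triple, so that $0<\alpha<1$, $-1<r\le1$ and $|s|<1$. Let $f_N$ be the upper left entry of $M_{N-1}\cdots M_0$. It has the form \eqref{eq:f}, and we regard it as a polynomial in the complex variable $t=\sin^2\phi$. The limit matrix has eigenvalues
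\[
\lambda_\pm(t)=(1-\alpha+\alpha b)\pm\alpha\sqrt{b^2-rs},\qquad 2b=1+rs-(1+r)(1+s)t .
\]
Put $h(t)=\log\max_\pm|\lambda_\pm(t)|$.

Suppose that $\operatorname{Re}t<1/2$ and $\operatorname{Im}t>0$. Then $b$ lies in the open fourth quadrant, and so do $1-\alpha+\alpha b$ and the principal square root of $b^2-rs$. Two vectors in the same open quadrant have positive inner product, so $|\lambda_+|>|\lambda_-|$. At $t=0$ the eigenvalues are $1$ and $1-\alpha+\alpha rs\in(-1,1)$. Therefore $h$ is harmonic on the connected open set
\[
V=\{\operatorname{Re}t<1/2,\ \operatorname{Im}t>0\}\cup\{|t|<\varepsilon\}
\]
for some $\varepsilon>0$.

The functions $v_N=N^{-1}\log|f_N|-h$ are subharmonic on $V$ and satisfy $v_N(0)=0$. They are locally uniformly bounded above, by Bernstein's lemma on $[0,1]$. Also, $\limsup_Nv_N\le0$ pointwise. To see this, fix a complex $\phi$ and choose an operator norm in which the limit matrix has norm arbitrarily close to its spectral radius; the matrices $M_k(\phi)$ converge to it. By Fact \ref{fact:H}, every subsequence of $(v_N)$ has a further subsequence with a subharmonic limit $v$ satisfying $v\le0$ and $v(0)\ge0$. The maximum principle gives $v=0$. Thus $v_N\to0$ in $L^1_{\rm loc}(V)$.

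Suppose now that $\max_{[t_F,t_p]}|f_N|\le\lambda^N$ along a subsequence, where $0<\lambda<\xs$. Along it, Bernstein's lemma gives
\[
v_N\le\log\lambda+G_{[t_F,t_p]}-h .
\]
By \eqref{eq:single}, the right side is negative at $t_F$. By continuity, it is below a negative constant on some disc in $V$. This contradicts $v_N\to0$. Hence
\begin{equation}\label{eq:conv}
\liminf_N\max_{[t_F,t_p]}|f_N|^{1/N}\ge\xs,
\end{equation}
and (ii) follows because $e_N\ge\max_{[t_F,t_p]}|f_N|$.
\end{proof}

\begin{remark}[Adaptive rules]
A single infinite-dimensional instance extends (ii) to adaptive rules. Take $L^2([t_F,t_p];\mathbb R^2)$ with normalized Lebesgue measure. Let $X$ and $Y$ be given pointwise by the two lines at angle $\arcsin\sqrt t$, and let $z^0\equiv(1,0)$. Any rule produces some schedule on this instance. Expansion in Legendre polynomials gives
\[
\|\proj_Xz^N\|=\|f_N\|_{L^2}\ge(N+1)^{-1}\max_{[t_F,t_p]}|f_N| .
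\]
By \eqref{eq:conv}, every version of ns-gCARPA has $\liminf_N\|z^N\|^{1/N}\ge\xs$ here when $\sigma<\pi/2$. For $\sigma\ge\pi/2$, the same conclusion follows from the Chebyshev bound.
\end{remark}

\subsection{A fixed outer parameter}

The experiments of \cite{LWZ} mostly use $\mu=1$, whereas the schedules above have $\mu$ close to $2$. For small angles, the cost of fixing $\mu$ can be found exactly.

\begin{theorem}[Fixed $\mu$]\label{th:mu}
Fix $\mu\in(0,2)$ and the ratio $\phi_p/\phi_F>1$. Let $\xi_\mu$ be the infimum of the rates of admissible schedules with $\mu_k=\mu$ for all $k$. Then
\[
\frac{\log\xi_\mu}{\log\xi^\star}\longrightarrow\frac\mu2\qquad\text{as }\phi_p\to0 .
\]
\end{theorem}

\begin{proof}
In this limit, $\tau$ and $\kappa$ are fixed and $m\to\infty$.

\emph{Lower bound on $\xi_\mu$.}
By \eqref{eq:S} and Lemma \ref{lem:normal}, each iteration is the expectation of a random element of $\{\Id,\refl_X,\refl_Y,\refl_Y\refl_X\}$. This element contains $\refl_Y$ with probability
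\[
\frac{\alpha(1+s)}2=\frac{\mu\,(\gamma+(1-\gamma)\eta)}2\le\frac\mu2 .
\]
Draw these elements independently. For $z^0\in X$, the first $N$ of them map $z^0$ to $\mathcal G^kz^0$, where the random integer $k$ is determined by \eqref{eq:walk}. The weights in \eqref{eq:f} can be taken to be the law of $|k|$. By \eqref{eq:walk}, $|k|$ is at most the number of occurrences of $\refl_Y$. For $\varepsilon>0$, Hoeffding's inequality therefore gives
\[
\sum_{k>(\mu/2+\varepsilon)N}w_k\le e^{-2\varepsilon^2N}.
\]
Apply Lemma \ref{lem:cert} with $n=\lceil(\mu+2\varepsilon)N/m\rceil$, and put $\Lambda=\sum_j|c_j|\le\tau^{-n}$. We have $F\ge1$ on $[0,n]$ and $F\ge-\Lambda$ everywhere. As in \eqref{eq:pair},
\[
\Lambda e_N\ge\sum_jc_jf_N(\psi_j/m)\ge1-(1+\Lambda)e^{-2\varepsilon^2N}.
\]
If $m$ is so large that $(\mu+2\varepsilon)\log(1/\tau)<2\varepsilon^2m$, the right side tends to $1$ as $N\to\infty$. Hence $\xi_\mu\ge\tau^{(\mu+2\varepsilon)/m}=(\xi^\star)^{\mu/2+\varepsilon}$.

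\emph{Upper bound on $\xi_\mu$.}
Take $\gamma=0$ and $\theta=1$, so that $\alpha=\mu/2$ and $r=1$. Choose an integer $j\ge1$ and $s\in(0,1)$, independent of $m$, with $(1-\alpha+\alpha s)^j=\tau^2$. Let one period consist of $j$ iterations with triple $(\alpha,1,s)$, followed by $L=\lfloor m/\mu\rfloor$ iterations with triple $(\alpha,1,1)$.

Uniformly on $E$, the product of the first $j$ matrices tends to $D(\tau^2)$. The remaining iterations multiply by $(1-\alpha+\alpha e^{2i\phi})^L=e^{im\phi}+o(1)$. So $\Pi(\phi)=Q_{m\phi}D(\tau^2)+o(1)$. By \eqref{eq:periodic} and \eqref{eq:block}, the rate is $(\tau+o(1))^{1/(L+j)}=(\xi^\star)^{\mu/2+o(1)}$.
\end{proof}

\section{Numerical illustration}\label{sec:num}

Table \ref{tab:rates} evaluates \eqref{eq:cheb} and \eqref{eq:rates}. In every row, $\sigma\ge\pi/2$ or $m$ is an integer, so $\xi^\star$ is also the infimum over admissible gCARPA schedules.

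\begin{table}[h]
\centering
\caption{Optimal worst-case rates, computed from the closed formulas.}\label{tab:rates}
\begin{tabular}{cc|c|ccc}
\hline
$\phi_F$&$\phi_p$&$m$&stationary $\xs$&non-stationary $\xi^\star$&Chebyshev $\xC$\\
\hline
$20^\circ$&$90^\circ$&$18/11$&0.490&0.490&0.490\\
$20^\circ$&$40^\circ$&3&0.466&0.416&0.305\\
$10^\circ$&$20^\circ$&6&0.700&0.645&0.327\\
$14^\circ$&$16^\circ$&6&0.601&0.374&0.065\\
$4^\circ$&$5^\circ$&20&0.869&0.784&0.111\\
\hline
\end{tabular}
\end{table}

\paragraph{A schedule of period three.}
For $[10^\circ,20^\circ]$ we have $\tau=2-\sqrt3$. The periodic schedule of Theorem \ref{th:schedule}(ii) corresponds to the boundary values $\gamma=0$ and $\mu=2$, with $\eta_k=1$ and $\theta_k$ cycling through $4-2\sqrt3,\,1,\,1$.

\paragraph{The size of the gaps.}
Neither gap in Proposition \ref{prop:order} is bounded in terms of asymptotic iteration counts. If $\phi_p=2\phi_F\to0$, then $\xC\to1/3$, while $-\log\xi^\star=\frac6\pi\log(2+\sqrt3)\,\phi_F\to0$. So the restriction to reflections and averages costs a factor of order $1/\phi_F$. If instead $m\ge3$ is a fixed integer and $\delta\to0$, then $\xi^\star\to0$, while $\xs\to\tan(\pi/4-\sigma/2)>0$. So periodic parameters can beat convergent ones by an arbitrarily large factor.

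\section{Conclusion}\label{sec:end}

For complementary subspaces of equal dimension with principal angles in $[\phi_F,\phi_p]$, we found the optimal worst-case rate of all methods built from reflections and convex combinations. It equals the Chebyshev rate exactly when $\phi_F+\phi_p\ge\pi/2$, and constant gCARPA parameters then approach it. Below this threshold the optimal rate is strictly slower, and neither constant parameters nor those of ns-gCARPA can approach it. Periodic gCARPA schedules do so when $\pi/(\phi_F+\phi_p)$ is an integer. For the other intervals below the threshold, we attain the optimum with a weighted average. For gCARPA without that extra vector, we determine the logarithm of the optimal rate on those intervals only up to the factor $1+2(\phi_F+\phi_p)/\pi$, and its exact value remains open.

\begin{thebibliography}{99}
\small
\bibitem{BBNPW} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan, and X.~Wang. Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas--Rachford methods for two subspaces. \emph{Numer. Algorithms} 73 (2016), 33--76.
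\bibitem{Bello} Y.~Bello-Cruz. On the sharp linear convergence rate of the circumcentered--reflection method on subspaces. arXiv:2606.07888.
\bibitem{BE} W.~Bergweiler and A.~Eremenko. Distribution of zeros of polynomials with positive coefficients. \emph{Ann. Acad. Sci. Fenn. Math.} 40 (2015), 375--383.
\bibitem{Dolph} C.~L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE} 34 (1946), 335--348.
\bibitem{EF} A.~Eremenko and A.~Fryntov. Remarks on the Obrechkoff inequality. \emph{Proc. Amer. Math. Soc.} 144 (2016), 703--707.
\bibitem{Exch} An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles. arXiv:2612.48343.
\bibitem{FG} M.~F\"alt and P.~Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547.
\bibitem{GV} G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II. \emph{Numer. Math.} 3 (1961), 147--168.
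\bibitem{Grover} L.~K. Grover. A fast quantum mechanical algorithm for database search. In \emph{Proc. 28th ACM STOC} (1996), 212--219.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\bibitem{LWZ} X.~Li, Y.~Wei, and H.~Zhang. Generalized composed alternating relaxed projection algorithm for two-set feasibility problem. arXiv:2604.17276.
\bibitem{Nem} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{PY} L.~Peng and W.~Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SL} Y.~Shen and J.~Liang. A composed alternating relaxed projection algorithm for feasibility problem. arXiv:2504.11313.
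\bibitem{Vaaler} J.~D. Vaaler. Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.
\bibitem{ZC} D.~Zheng and S.~Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150.
\end{thebibliography}
\end{document}
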